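# Simultaneous Perturbation-based Bounds for the Whitney Constants of $\ell_p$ Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Whitney constant $w_m(\ell_p^n)$ measures how far a function on the unit ball of $\ell_p^n$ can be from the polynomials of degree less than $m$ when its $m$-th differences are bounded by one. Brudnyi and Kalton conjectured that it has order $\log n$ for all $m\ge3$ and $1\le p<\infty$. We settle this conjecture for every $m$ and $p$: in each case that they left open, the constant grows at least as a power of $n$. For $m\ge4$ and $2\le p\le\infty$, which includes the Euclidean ball and the cube, the order is $n^{(m-3)/2}$ up to logarithmic factors, and for finite $p$ we remove the logarithm from the earlier upper bound. For $m=3$ and $1<p\le4/3$, the order is $n^{1-1/p}$ up to logarithmic factors. The upper bounds use averages that resemble generalized simultaneous perturbation estimators, and the lower bounds come from clipped random polynomials.

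## I. Introduction

Our subject is polynomial approximation in high dimension. Let $X=(\mathbb R^n,\|\cdot\|)$ have closed unit ball $B_X$, and let $\mathcal P_r$ denote the polynomials of total degree at most $r$. Write $\tau_hf(x)=f(x+h)$ for the shift and $\mathcal I$ for the identity. For a continuous $f:B_X\to\mathbb R$, set
$$\omega_m(f)=\sup_{x,\,x+mh\in B_X}|(\tau_h-\mathcal I)^mf(x)|,\qquad E_m(f)=\min_{P\in\mathcal P_{m-1}}\max_{B_X}|f-P|.$$
The quantity to be estimated is the Whitney constant
$$w_m(X)=\sup\{E_m(f):\ \omega_m(f)\le1\}.\tag{1}$$
It is the price of passing from approximation along each line to approximation on the whole ball.

Whitney [1] proved that (1) is finite in dimension one, and Brudnyi [2] did so in every dimension. Brudnyi and Kalton [3] studied its growth with the dimension. The second conjecture listed in their introduction is
$$w_m(\ell_p^n)\asymp\log(n+1)\qquad\text{for all } m\ge3,\ 1\le p<\infty.\tag{2}$$
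They proved (2) when $p=1$, and when $m=3$ and $2\le p<\infty$. In the remaining cases their lower bound has order $\log n$. For $2\le p<\infty$, they obtained
$$w_m(\ell_p^n)\le C\,n^{(m-3)/2}\log(n+1),\tag{3}$$
and they cautioned that (2) might be far from the truth for $m\ge4$. Later work has treated directional differences [4] and convex functions [5]. We know of no later progress on (2), even for cubic approximation on the Euclidean ball.

We decide (2) in all the remaining cases. It is false in each of them, including quadratic approximation with $1<p<2$.

Our upper bounds use a difference operator from zeroth-order stochastic optimization. The Kiefer–Wolfowitz gradient estimator [6] perturbs one coordinate at a time, whereas Spall's estimator [7] perturbs all coordinates at once. Pachal, Bhatnagar and Prashanth [8], extending a scalar construction in [9], write differentiation as the logarithm of the shift and truncate the series in $\tau_h-\mathcal I$. They apply the result along a random direction $U$ and multiply by a vector $V$ with $\mathbb E[VU^T]=I$.

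If $m-1$ terms are kept, the first discarded term is the $m$-th difference in (1), up to a constant factor. The Whitney constant can therefore be bounded through the bias of such estimators, under the sole hypothesis that this term is small. The dependence on $n$ is then governed by the choice of $(U,V)$.

Section II uses the truncated logarithm to turn $f$ into almost multilinear forms. Section III presents estimators for these forms, and Section IV the functions that give the lower bounds. Section V states the main results. All proofs appear in Section VI, and Section VII lists what remains open.

Throughout, $r=m-1$, $n\ge8$, $1/p+1/q=1$, and
$$\beta=\min\{1/2,\ 1-1/p\}.$$
The letters $c$ and $C$ denote positive constants that depend only on their subscripts and may change from line to line.

## II. Logarithm-Based Polarization Operator

Following [8], define
$$\mathcal L_h=\sum_{j=1}^{r}\frac{(-1)^{j+1}}{j}(\tau_h-\mathcal I)^j.$$
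On $\mathcal P_r$ we have $\tau_h=\exp(\partial_h)$ and $(\tau_h-\mathcal I)^{r+1}=0$. Hence $\mathcal L_h$ equals the directional derivative $\partial_h$ there.

Let $\delta=1/r^2$, and let $\epsilon_1,\dots,\epsilon_r$ be independent symmetric signs. For $1\le k\le r$ and unit vectors $u_1,\dots,u_k$, put
$$\Phi_k^f(u_1,\dots,u_k)=\frac{1}{k!\,\delta^k}\,\mathbb E\big[\epsilon_1\cdots\epsilon_k\,\mathcal L_{\delta\epsilon_1u_1}\cdots\mathcal L_{\delta\epsilon_ku_k}f(0)\big].\tag{4}$$
All the points at which (4) evaluates $f$ lie in $B_X$. The expression is odd in each $u_t$, and we extend it to $X^k$ homogeneously in each argument. If $P\in\mathcal P_r$, then $\Phi_k^P$ is the multilinear Taylor coefficient $D^kP(0)/k!$.

We call $\Phi:X^k\to\mathbb R$ *almost $k$-linear* if it satisfies the following conditions.

**(A1)** $\Phi$ is continuous, and multiplying any one argument by $s\in\mathbb R$ multiplies $\Phi$ by $s$.

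**(A2)** Fix all arguments $x_s$ except the $t$-th, and let $\varphi$ be the resulting function on $X$. Then, for every integrable random vector $Z$,
$$|\mathbb E\varphi(Z)-\varphi(\mathbb EZ)|\le\mathbb E\|Z\|\prod_{s\ne t}\|x_s\|.$$

Taking $Z$ uniform on $Nz_1,\dots,Nz_N$ gives
$$\Big|\varphi\Big(\sum_iz_i\Big)-\sum_i\varphi(z_i)\Big|\le\sum_i\|z_i\|\prod_{s\ne t}\|x_s\|.\tag{5}$$

Let $d_k(X)$ be the least number $d$ such that every almost $k$-linear $\Phi$ admits a $k$-linear $T$ with $|\Phi-T|\le d\prod_t\|x_t\|$.

**Lemma 1 (Polarization lemma).** For every $X$,
$$w_m(X)\le C_m\Big(1+w_2(X)\sum_{k=1}^{r}d_k(X)\Big).$$

*Proof.* See Section VI-A. ∎

**Remark 1.** A reduction to homogeneous functions appears in [3, Proposition 2.5]. Formula (4) performs such a reduction and the polarization in one step.

## III. Simultaneous Perturbation Estimators of Almost Multilinear Forms

### A. One argument

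By a *relation* we mean a finite family of $k$-tuples such that $\sum_i x_i^1\otimes\cdots\otimes x_i^k=0$. We use the following standard duality.

**Lemma 2.** Suppose that $\Phi$ satisfies (A1) and that every relation satisfies
$$\Big|\sum_i\Phi(x_i^1,\dots,x_i^k)\Big|\le W\sum_i\prod_t\|x_i^t\|.$$
Then some $k$-linear $T$ satisfies $|\Phi-T|\le W\prod_t\|x_t\|$.

*Proof.* See Section VI-B. ∎

Together with (5), this gives $d_1(X)\le1$.

### B. Adding an argument

Let $(U,V)$ be a finitely supported pair of random vectors with $\mathbb E[VU^T]=I$. Then $x=\mathbb E[\langle V,x\rangle U]$, so $\langle V,x\rangle\Phi(U,\cdot)$ is an estimator of $\Phi(x,\cdot)$. Its bias is controlled by
$$\lambda=\sup_{\|x\|\le1}\mathbb E\big[|\langle V,x\rangle|\,\|U\|\big].$$

**Lemma 3 (Bias lemma).** For every $k\ge1$, $d_{k+1}(X)\le\lambda\,(1+d_k(X))$.

*Proof.* See Section VI-B. ∎

We need two choices of $(U,V)$ on $\ell_p^n$.

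- For $p\ge2$, let $U=V$ be uniform on $\{\pm1\}^n$. Then $\|U\|_p=n^{1/p}$ and $\mathbb E|\langle V,x\rangle|\le\|x\|_2\le n^{1/2-1/p}\|x\|_p$. Thus $\lambda\le\sqrt n$.
- For $p\le2$, let $U$ be a uniformly chosen coordinate vector and let $V=nU$. Then $\lambda=\sup_{\|x\|_p\le1}\|x\|_1=n^{1-1/p}$.

In both cases,
$$d_{k+1}(\ell_p^n)\le n^\beta\big(1+d_k(\ell_p^n)\big).\tag{6}$$

### C. Three arguments

For $p\ge2$, two applications of (6) give only $d_3=O(n)$. We do better by perturbing up to $n$ terms of a relation simultaneously, with Gaussian pairs $(U,V)$ fitted to that relation.

**Lemma 4 (Trilinear bias lemma).** For $2\le p\le\infty$,
$$d_3(\ell_p^n)\le C\min\{p,\log n\}^{3/2}\sqrt n.$$

*Proof.* See Section VI-C. ∎

**Remark 2.** The proof adapts to three arguments the halving argument of Enflo, Lindenstrauss and Pisier [10] and the Gaussian comparison behind Maurey's extension theorem [11]. With three arguments, the halving errors form a geometric series. The partition theorem of Marcus, Spielman and Srivastava [12] lets all batches share one perturbation distribution. These two facts remove the logarithm from (3).

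## IV. Clipped Random Polynomials

For $a>0$, let $[t]_a=\max\{-a,\min\{t,a\}\}$, applied coordinatewise to vectors. Each function below is close to a polynomial on every segment, but the polynomial depends on the segment.

### A. Degree at least three

Let $1<p\le\infty$ and $N=\dim\mathcal P_r+1$. Draw $\Delta_1,\dots,\Delta_N$ independently and uniformly from $\{\pm1\}^n$. Set
$$L_i(x)=n^{-1/q}\langle\Delta_i,x\rangle,\qquad \eta=n^{-\beta}\sqrt{32\log(8N)}.$$
For signs $\sigma_i$ to be chosen, define
$$f(x)=\sum_{i=1}^N\sigma_i\big(L_i(x)^r-[L_i(x)]_\eta^{\,r}\big).\tag{7}$$

**Lemma 5.** If $\eta\le1/2$, then for some choice of the $\Delta_i$ and $\sigma_i$, the function (7) on the unit ball of $\ell_p^n$ satisfies
$$\omega_m(f)\le2^{m+3}q\,\eta^{m-3},\qquad E_m(f)\ge1/2.$$

*Proof.* See Section VI-D. ∎

### B. Degree two

Lemma 5 gives nothing for $m=3$, so a different construction is needed. Let $1<p<2$ and $\rho=\min\{1,n^{4/p-3}\}$. Let $M$ be an $n\times n$ matrix with independent entries, equal to $1$ or $-1$ with probability $\rho/2$ each and to $0$ otherwise. Write $\kappa_u(x)=[x]_{2^{-u}}$. For $(x,y)$ in the unit ball of $\ell_p^{2n}$, define
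$$f(x,y)=\sum_{u=0}^\infty\kappa_u(x)^TM\big(\kappa_u(y)-\kappa_{u+1}(y)\big).\tag{8}$$
The series converges uniformly. Hence $f$ is continuous, and it is odd in $x$ and in $y$ separately. Put
$$\alpha(p)=\Big(1-\frac1p\Big)\min\Big\{1,\ \frac4p-2\Big\}>0.$$

**Lemma 6.** For $n\ge n_0(p)$ and some choice of $M$, the function (8) satisfies
$$\omega_3(f)\le C\log^2n,\qquad E_3(f)\ge n^{\alpha(p)}/256.$$

*Proof.* See Section VI-E. ∎

**Remark 3.** Roughly, (8) keeps the terms $M_{jl}x_jy_l$ with $|x_j|\le|y_l|$. It has the form of Bony's paraproduct [13], with coordinate size in place of frequency. Weighting coordinates according to their size goes back to Kalton and Peck [14], where the growth is logarithmic. The power growth here comes from the random matrix.

## V. Main Results

Besides the classical inequalities of Khintchine, Hoeffding and Bernstein, we use five published results.

**(R1)** [2] The constant $w_m(X)$ is bounded in terms of $m$ and $\dim X$ alone.

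**(R2)** [3, Theorem 3.9] We have $w_2(\ell_p^n)\le C_p$ for $1<p<2$, and $w_2(\ell_p^n)\le C$ for $2\le p\le\infty$.

**(R3)** [3] Statement (2) holds when $p=1$, and when $m=3$ and $2\le p<\infty$.

**(R4)** [12, Corollary 1.5] Suppose $\sum_iu_iu_i^T=I$ and $\|u_i\|_2^2\le\varepsilon$ for all $i$. For every integer $R\ge1$, the indices can be partitioned into $R$ sets $S$, each satisfying $\sum_{i\in S}u_iu_i^T\preceq(R^{-1/2}+\varepsilon^{1/2})^2I$. The same holds if $\sum_iu_iu_i^T\preceq I$, since short vectors can be added to reach equality.

**(R5)** [15, Theorem 6.10] Let $F$ be convex and $K$-Lipschitz for the Euclidean norm, and let $\Delta$ have independent symmetric sign entries. Then $\mathbb P(F(\Delta)>\mathbb EF(\Delta)+t)\le e^{-t^2/(8K^2)}$ for $t>0$.

**Theorem 7.** Let $m\ge4$ and $2\le p\le\infty$. Then
$$c_m\Big(\frac n{\log n}\Big)^{(m-3)/2}\le w_m(\ell_p^n)\le C_m\min\{p,\log n\}^{3/2}\,n^{(m-3)/2}.$$

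**Theorem 8.** Let $1<p<2$. Then
$$c_p\,\frac{n^{\alpha(p)}}{\log^2n}\le w_3(\ell_p^n)\le C_p\,n^{1-1/p},$$
and the two exponents agree when $p\le4/3$. For $m\ge4$,
$$c_{m,p}\,\frac{n^{(m-3)(1-1/p)}}{(\log n)^{(m-3)/2}}\le w_m(\ell_p^n)\le C_{m,p}\,n^{(m-2)(1-1/p)}.$$

**Theorem 9 (Resolution of the conjecture).** Let $m\ge3$ and $1\le p<\infty$. Then $w_m(\ell_p^n)\asymp\log n$ if and only if $p=1$, or $m=3$ and $p\ge2$. In every other case, $w_m(\ell_p^n)$ exceeds a fixed positive power of $n$ for all large $n$.

*Proofs.* See Section VI-F. ∎

**Remark 4.** Suppose the approximating polynomial must depend linearly on $f$. By a theorem of Tsar'kov quoted in [3], the corresponding constant for the Euclidean ball has order $n^{(m-1)/2}$. Theorem 7 shows that, for $m\ge4$, nonlinear methods gain a factor of at least order $n$, and no more than that up to logarithms.

**Remark 5.** The bound of [3, Theorem 4.5] in terms of the type 2 constant gives $w_3(\ell_p^n)\le Cn^{2/p-1}\log n$ for $p<2$. For $p\ge4/3$, the ratio of $\alpha(p)$ to this exponent is $2-2/p$, which tends to one as $p\to2$.

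## VI. Proofs

### A. Proof of Lemma 1

Assume $\omega_m(f)\le1$. Let $Y\subset X$ be a subspace of dimension at most $m$. By (R1), some $P\in\mathcal P_r$ satisfies $|f-P|\le C_m$ on $B_X\cap Y$. For arguments in $Y$, formula (4) is a fixed linear combination of values of $f$ on $B_X\cap Y$. Therefore
$$|\Phi_k^f-\Phi_k^P|(x_1,\dots,x_k)\le C_m\prod_t\|x_t\|\qquad(x_1,\dots,x_k\in Y).\tag{9}$$

First take $Y$ to be the line through $x\in B_X$. Taylor's formula is exact for $P$, so
$$\Big|f(x)-f(0)-\sum_{k=1}^r\Phi_k^f(x,\dots,x)\Big|\le C_m.\tag{10}$$

Next fix unit vectors in all but one argument of $\Phi_k^f$, and call the resulting function $\varphi$. Given $x,x'\in B_X$, apply (9) to the span of $x$, $x'$ and the fixed vectors. Since $\Phi_k^P$ is multilinear,
$$|\varphi(x)-2\varphi((x+x')/2)+\varphi(x')|\le C_m.$$
Thus $\varphi$ is within $C_mw_2(X)$ of an affine function on $B_X$. Taking odd parts and using homogeneity, we find a linear functional $\ell$ with $|\varphi(x)-\ell(x)|\le C_mw_2(X)\|x\|$ on $X$. It follows that
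$$|\mathbb E\varphi(Z)-\varphi(\mathbb EZ)|\le2C_mw_2(X)\,\mathbb E\|Z\|.$$

Hence $\Phi_k^f/(2C_mw_2(X))$ is almost $k$-linear. Replacing each $\Phi_k^f$ in (10) by its best multilinear approximation proves the lemma. ∎

### B. Proofs of Lemmas 2 and 3

*Lemma 2.* Consider the finitely supported real functions $\mu$ on the product of $k$ unit spheres, with the $\ell_1$ norm. Define
$$\pi(\mu)=\sum\mu(x^1,\dots,x^k)\,x^1\otimes\cdots\otimes x^k,\qquad\Lambda(\mu)=\sum\mu(x^1,\dots,x^k)\,\Phi(x^1,\dots,x^k).$$
By hypothesis, the restriction of $\Lambda$ to $\ker\pi$ has norm at most $W$. Let $\Lambda'$ be a Hahn–Banach extension of this restriction. Then $\Lambda-\Lambda'$ vanishes on $\ker\pi$, so it equals $T\circ\pi$ for some $k$-linear $T$. Evaluating at point masses gives $|\Phi-T|\le W$ on unit vectors, and homogeneity gives the claim. ∎

*Lemma 3.* Let $\Phi$ be almost $(k+1)$-linear, and let $x,x_1,\dots,x_k$ be unit vectors. Applying (A2) to $Z=\langle V,x\rangle U$ gives
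$$\big|\Phi(x,x_1,\dots,x_k)-\mathbb E[\langle V,x\rangle\Phi(U,x_1,\dots,x_k)]\big|\le\lambda.$$
For each value $u$ of $U$, choose a $k$-linear $T_u$ within $d_k(X)\|u\|$ of $\Phi(u,\cdot)$ on unit vectors. The form $\mathbb E[\langle V,x\rangle T_U(x_1,\dots,x_k)]$ is $(k+1)$-linear. It differs from the expectation above by at most $\lambda d_k(X)$. ∎

### C. Proof of Lemma 4

If $p>\log n$, then $\|x\|_p\le\|x\|_{\log n}\le e\|x\|_p$, so $d_3(\ell_p^n)\le e^3d_3(\ell_{\log n}^n)$. It therefore suffices to prove the bound $Cp^{3/2}\sqrt n$ for $2\le p<\infty$. In this proof $\|\cdot\|=\|\cdot\|_p$.

Let $\Phi$ be almost trilinear, and let $\sum_{i=1}^Nx_i\otimes y_i\otimes z_i=0$. Discard zero terms and rescale so that $\|x_i\|=\|y_i\|=1$. Multiply all the $z_i$ by a large common factor, and split the $i$-th term into $\lceil\|z_i\|\rceil$ equal terms. By (A1), these steps preserve the ratio in Lemma 2. We may thus assume $N\ge n$ and $1/2\le\|z_i\|\le1$, and we must prove
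$$\Big|\sum_i\Phi(x_i,y_i,z_i)\Big|\le Cp^{3/2}\sqrt n\,N.\tag{11}$$

For a random vector $Z$, write $\|Z\|_*=(\mathbb E\|Z\|^3)^{1/3}$. If $Z$ is centered Gaussian with covariance $\Sigma$, then
$$\|Z\|_*\le\big(2p\,\|\operatorname{diag}\Sigma\|_{p/2}\big)^{1/2}.\tag{12}$$
Indeed, let $s=\max\{p,3\}\le2p$. Minkowski's inequality bounds $(\mathbb E\|Z\|^s)^{1/s}$ by $(\sum_j\|Z_j\|_{L_s}^p)^{1/p}$, and $\|Z_j\|_{L_s}\le(s\Sigma_{jj})^{1/2}$. We will also use $\|\operatorname{diag}(xx^T)\|_{p/2}=\|x\|^2$.

*Step 1: Forming batches.* Define
$$\Sigma_x=\frac nN\sum_ix_ix_i^T+n^{1-2/p}I,$$
and define $\Sigma_y$ in the same way. The diagonal of each has $\ell_{p/2}$ norm at most $2n$. Since $\|x_i\|_2^2\le n^{1-2/p}$, we have $x_i^T\Sigma_x^{-1}x_i\le1$, and similarly for $y_i$. Hence the vectors
$$u_i=\sqrt{\frac n{2N}}\,\big(\Sigma_x^{-1/2}x_i,\ \Sigma_y^{-1/2}y_i\big)\in\mathbb R^{2n}$$
satisfy $\|u_i\|_2^2\le n/N$. The inequality $(s+t)^2\le2s^2+2t^2$ gives $\sum_iu_iu_i^T\preceq I$.

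Apply (R4) with $R=\lceil N/n\rceil$, and then cut each part into as few pieces of size at most $n$ as possible. This gives at most $3N/n$ batches $S$, each satisfying
$$|S|\le n,\qquad\sum_{i\in S}x_ix_i^T\preceq8\Sigma_x,\qquad\sum_{i\in S}y_iy_i^T\preceq8\Sigma_y.\tag{13}$$

*Step 2: Perturbing a batch simultaneously.* Let $a_i,b_i$ be independent standard Gaussian variables. For an index set $J$, put
$$x_J=\sum_{i\in J}a_ix_i,\qquad y_J=\sum_{i\in J}b_iy_i,\qquad z_J=\sum_{i\in J}a_ib_iz_i,$$
and let $\Psi(J)=\mathbb E\,\Phi(x_J,y_J,z_J)$. By (A1), $\Psi(\{i\})=\Phi(x_i,y_i,z_i)$. Moreover,
$$\|x_J\|_*,\ \|y_J\|_*,\ \|z_J\|_*\le\sqrt{6p|J|}.\tag{14}$$
The first two bounds follow from (12). For the third, apply (12) conditionally on $b$ and use $\|\sum_{i\in J}b_i^2\|_{L_{3/2}}\le3|J|$.

Let $J$ be the disjoint union of $J_1$ and $J_2$. Expand the three arguments of $\Phi(x_J,y_J,z_J)$ by (5). This produces the eight terms $\Phi(x_{J_s},y_{J_t},z_{J_u})$ with $s,t,u\in\{1,2\}$. By Hölder's inequality and (14), the expected error is at most $C(p|J|)^{3/2}$.

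If $s\ne u$, reversing the signs of the $a_i$ with $i\in J_s$ negates the first argument and leaves the other two unchanged. Such a term has mean zero. The same holds if $t\ne u$, using the $b_i$. Consequently,
$$|\Psi(J)-\Psi(J_1)-\Psi(J_2)|\le C(p|J|)^{3/2}.$$

Now halve a batch $S$ repeatedly until only singletons remain. At depth $j$, at most $2^j$ sets are split, each of size at most $2n2^{-j}$. Since $\sum_j2^j2^{-3j/2}<\infty$,
$$\Big|\Psi(S)-\sum_{i\in S}\Phi(x_i,y_i,z_i)\Big|\le C(pn)^{3/2}.\tag{15}$$

*Step 3: Passing to a common perturbation.* By (13), we can add independent centered Gaussian vectors to $x_S$ and $y_S$ so that the sums $U$ and $U'$ have covariances $8\Sigma_x$ and $8\Sigma_y$. The law of $(U,U')$ is then the same for every batch. By (12), $\|U\|_*,\|U'\|_*\le\sqrt{32pn}$.

Set $V=(8\Sigma_x)^{-1}U$ and $V'=(8\Sigma_y)^{-1}U'$, so that $\mathbb E[VU^T]=\mathbb E[V'U'^T]=I$. For $i\in S$, Gaussian regression gives
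$$\mathbb E[a_i\mid U]=\langle V,x_i\rangle,\qquad\mathbb E[b_i\mid U']=\langle V',y_i\rangle.$$
The pairs $(a,U)$ and $(b,U')$ are independent. Therefore
$$\bar z_S:=\mathbb E[z_S\mid U,U']=\sum_{i\in S}\langle V,x_i\rangle\langle V',y_i\rangle\,z_i.$$

Consider the four quantities
$$\Psi(S),\qquad\mathbb E\Phi(U,y_S,z_S),\qquad\mathbb E\Phi(U,U',z_S),\qquad\mathbb E\Phi(U,U',\bar z_S).$$
We compare consecutive ones by (A2). The first comparison is made conditionally on $(a,b)$, the second conditionally on $(a,b,U)$, and the third conditionally on $(U,U')$. By Hölder's inequality, each error is at most $C(pn)^{3/2}$. With (15), this gives
$$\Big|\sum_{i\in S}\Phi(x_i,y_i,z_i)-\mathbb E\Phi(U,U',\bar z_S)\Big|\le C(pn)^{3/2}.\tag{16}$$

*Step 4: Cancellation.* Each $\bar z_S$ is a fixed function of $(U,U')$. We may therefore evaluate the expectations in (16), for all batches, on a single pair $(U,U')$. The relation gives $\sum_S\bar z_S=0$ identically. By (5),
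$$\Big|\sum_S\Phi(U,U',\bar z_S)\Big|\le\|U\|\,\|U'\|\sum_S\|\bar z_S\|.$$
Since $\|\bar z_S\|_*\le\|z_S\|_*$, each batch contributes at most $C(pn)^{3/2}$ to the mean of the right side. There are at most $3N/n$ batches, so summing (16) proves (11). ∎

### D. Proof of Lemma 5

Let $v_j=n^{-1/p}\Delta_j$. Then $\|v_j\|_p=1$ and $L_i(v_j)=\langle\Delta_i,\Delta_j\rangle/n$. We first show that, with positive probability,
$$|L_i(v_j)|\le\eta\quad\text{for all } i\ne j,\tag{17}$$
$$\#\{i:|L_i(x)|>\eta\}\le4q/\eta^2\quad\text{whenever }\|x\|_p\le1.\tag{18}$$
The argument is the usual union bound for restricted isometries.

By Hoeffding's inequality, (17) fails with probability at most $N^2e^{-n\eta^2/2}\le N^2(8N)^{-16}<1/3$.

For (18), fix a set $S$ of $k$ indices and signs $s_i$, and let
$$F=n^{-1/q}\Big\|\sum_{i\in S}s_i\Delta_i\Big\|_q.$$
This is a convex function of the entries of the $\Delta_i$, with Lipschitz constant at most $\sqrt k\,n^{-\beta}$. Khintchine's inequality gives $\mathbb EF\le\sqrt{qk}$. By (R5),
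$$\mathbb P\big(F>\sqrt{qk}+k\eta/2\big)\le(8N)^{-k}.$$
There are at most $(2N)^k$ signed sets of size $k$. Hence, outside an event of probability at most $\sum_{k\ge1}4^{-k}=1/3$, every signed set satisfies $F\le\sqrt{qk}+k\eta/2$.

Suppose now that $|L_i(x)|>\eta$ for $k$ indices, where $\|x\|_p\le1$. Taking $s_i=\operatorname{sgn}L_i(x)$ and using Hölder's inequality, we get $k\eta\le\sqrt{qk}+k\eta/2$. This proves (18). Fix vectors $\Delta_i$ satisfying (17) and (18).

*Differences.* Consider a segment in the ball. If $|L_i|\le\eta$ at both endpoints, the $i$-th term of (7) vanishes on the whole segment. By (18), at most $8q/\eta^2$ terms remain, and each is within $\eta^r$ of the polynomial $\sigma_iL_i^r$. Thus $f$ is within $8q\eta^{r-2}$ of an element of $\mathcal P_r$ on the segment. It follows that $\omega_m(f)\le2^{m+3}q\eta^{m-3}$.

*Distance from polynomials.* Since $N>\dim\mathcal P_r$, there are numbers $\mu_j$ with $\sum_j|\mu_j|=1$ and $\sum_j\mu_jP(v_j)=0$ for all $P\in\mathcal P_r$. Choose $\sigma_j$ so that $\sigma_j\mu_j=|\mu_j|$. By (17), $f(v_j)=\sigma_j(1-\eta^r)$. Therefore, for every $P\in\mathcal P_r$,
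$$\max|f-P|\ge\sum_j\mu_j(f-P)(v_j)=1-\eta^r\ge1/2.\qquad∎$$

### E. Proof of Lemma 6

*Step 1: The matrix.* The number $\rho n=n^{\min\{1,\,4/p-2\}}$ is a positive power of $n$. By Bernstein's inequality, with probability tending to one, every row and every column of $M$ has between $\rho n/2$ and $2\rho n$ nonzero entries.

Let $\Gamma(k)$ be the maximum of $|x^TMy|$ over $x,y\in[-1,1]^n$ having at most $k$ nonzero entries each. For an integer $k\le n$, the maximum is attained at vectors with entries in $\{0,\pm1\}$. There are at most $(2n+1)^{2k}$ such pairs. For each pair, $x^TMy$ is a sum of independent centered variables bounded by one, with total variance at most $\rho k^2$. Bernstein's inequality and a union bound show that, with probability tending to one,
$$\Gamma(k)\le C\big(k^{3/2}\sqrt{\rho\log n}+k\log n\big)\qquad(1\le k\le n).$$
By the choice of $\rho$, we have $k^{3/2}\sqrt\rho\le k^{2/p}$ in this range. Also $k\le k^{2/p}$. Hence
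$$\Gamma(k)\le C\min\{k,n\}^{2/p}\log n\qquad(k\ge1).$$

Fix a matrix with these properties, and put $\gamma_u=4^{-u}\,\Gamma(2\cdot2^{(u+1)p})$. Then
$$\sum_{u\ge0}\gamma_u\le C\log n\sum_{u\ge0}\min\{1,4^{-u}n^2\}\le C\log^2n.\tag{19}$$

*Step 2: Differences.* Fix a segment in the unit ball, with endpoints $(x',y')$ and $(x'',y'')$. Define
$$A_u=\{j:\max(|x'_j|,|x''_j|)>2^{-u}\},\qquad B_u=\{l:\max(|y'_l|,|y''_l|)>2^{-u}\}.$$
These sets increase with $u$, and each has at most $2\cdot2^{up}$ elements. Write $x|_A$ for $x$ with the coordinates outside $A$ set to zero. Let $(x,y)$ be any point of the segment.

The vector $\kappa_u(x)-x|_{A_u^c}$ is supported in $A_u$. The vector $\kappa_u(y)-\kappa_{u+1}(y)$ is supported in $B_{u+1}$. Both have entries bounded by $2^{-u}$. So replacing $\kappa_u(x)$ by $x|_{A_u^c}$ changes the $u$-th term of (8) by at most $\gamma_u$.

Put $x^v=x|_{A_{v+1}\setminus A_v}$. Only finitely many $x^v$ are nonzero, and $x|_{A_u^c}=\sum_{v\ge u}x^v$. Since $\kappa_0(y)=y$, the modified series equals
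$$\sum_{v\ge0}(x^v)^TM\sum_{u=0}^{v}\big(\kappa_u(y)-\kappa_{u+1}(y)\big)=\sum_{v\ge0}(x^v)^TM\big(y-\kappa_{v+1}(y)\big).$$
Here $x^v$ is supported in $A_{v+1}$ and has entries bounded by $2^{-v}$. Also,
$$y-\kappa_{v+1}(y)=y|_{B_{v+1}}-\kappa_{v+1}(y)|_{B_{v+1}}.$$
Dropping the last vector changes the $v$-th term by at most $\gamma_v$. We conclude that, on the whole segment,
$$\Big|f(x,y)-\sum_{v\ge0}\big(x|_{A_{v+1}\setminus A_v}\big)^TM\,\big(y|_{B_{v+1}}\big)\Big|\le2\sum_{u\ge0}\gamma_u.$$
The sets $A_v$ and $B_v$ depend only on the segment, so the sum on the left is a quadratic polynomial in $(x,y)$. By (19), $\omega_3(f)\le C\log^2n$.

*Step 3: Distance from polynomials.* Let $P\in\mathcal P_2$ be a best approximation to $f$, and define
$$T(x,y)=\mathbb E[\epsilon_1\epsilon_2P(\epsilon_1x,\epsilon_2y)].$$
This is a bilinear form. Since $f$ is odd in each of $x$ and $y$, we have $|f-T|\le E_3(f)$ on the ball.

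Choose a power of two $h$ with $\frac14(2\rho n)^{-1/p}<h\le\frac12(2\rho n)^{-1/p}$. For large $n$, $h\le1/8$. By the row and column counts in Step 1, the points $(hMe_l,\,e_l/2)$ and $(e_j/2,\,hM^Te_j)$ lie in the unit ball. Bilinearity gives
$$\sum_lT(hMe_l,e_l/2)=\frac h2\sum_{j,l}M_{jl}T(e_j,e_l)=\sum_jT(e_j/2,hM^Te_j).\tag{20}$$
The outer sums evaluate the same quantity by coordinate perturbations of $y$ and of $x$, respectively. We show that they disagree when $T$ is replaced by $f$.

Write $f(x,y)=\sum_{j,l}M_{jl}\psi(x_j,y_l)$, where
$$\psi(s,t)=\sum_{u\ge0}\kappa_u(s)\big(\kappa_u(t)-\kappa_{u+1}(t)\big).$$
For $s,t\ge0$, all terms are nonnegative. The term $u=1$ gives $\psi(h,1/2)\ge h/4$. In $\psi(1/2,h)$, only indices with $2^{-u}\le h$ contribute, and the increments sum to $h$. Hence $\psi(1/2,h)\le h^2$. Because $\psi$ is odd in each variable,
$$\sum_lf(hMe_l,e_l/2)-\sum_jf(e_j/2,hM^Te_j)\ge\Big(\frac h4-h^2\Big)\sum_{j,l}M_{jl}^2\ge\frac{\rho n^2h}{16}.$$
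By (20), the left side is at most $2nE_3(f)$. Therefore
$$E_3(f)\ge\frac{\rho nh}{32}\ge\frac{(\rho n)^{1-1/p}}{256}=\frac{n^{\alpha(p)}}{256}.\qquad∎$$

### F. Proofs of Theorems 7, 8 and 9

*Upper bounds.* Let $p\ge2$. We have $d_1\le1$, and (6) gives $d_2\le2\sqrt n$. Lemma 4 and (6) give
$$d_k\le C_k\min\{p,\log n\}^{3/2}n^{(k-2)/2}\qquad(k\ge3).$$
For $1<p<2$, inequality (6) gives $d_k\le C_kn^{(k-1)(1-1/p)}$. Substituting these estimates into Lemma 1 and using (R2) proves all the upper bounds.

*Lower bounds.* Since $\omega_m(f)\le2^mE_m(f)$, we always have $w_m\ge2^{-m}$. It thus suffices to treat large $n$.

Let $m\ge4$. In Lemma 5, $\log(8N)\le C_m\log n$, so $\eta\le C_mn^{-\beta}\sqrt{\log n}$. Consequently,
$$w_m(\ell_p^n)\ge\frac{\eta^{3-m}}{2^{m+4}q}\ge\frac{c_m}{q}\cdot\frac{n^{(m-3)\beta}}{(\log n)^{(m-3)/2}}.$$
For $p\ge2$ we have $\beta=1/2$ and $q\le2$, which gives the lower bound of Theorem 7. For $p<2$ we obtain the second lower bound of Theorem 8.

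For $m=3$, apply Lemma 6 in dimension $2\lfloor n/2\rfloor$. If $n$ is odd, let the function ignore the last coordinate. This neither increases $\omega_3$ nor decreases $E_3$.

Theorem 9 follows from these lower bounds and (R3). ∎

## VII. Conclusions

The Brudnyi–Kalton conjecture on $\ell_p$ balls holds exactly in the cases that its authors proved. We determined the exponent of $w_m(\ell_p^n)$ for all $m\ge4$ when $2\le p\le\infty$, and for $m=3$ when $1<p\le4/3$.

Two finer questions remain open. We have not determined the exact logarithmic factors: for the Euclidean ball, our bounds differ by $(\log n)^{(m-3)/2}$. Also, for $m=3$ with $4/3<p<2$, and for $m\ge4$ with $1<p<2$, we have proved power growth but have not found the exact exponent.
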